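# NATURAL FORGETTING MEETS FINITE PRECISION: HOW LONG A DELETED TASK SURVIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Natural forgetting offers certified unlearning in continual learning at no storage cost: the influence of a deleted task decays geometrically, so the noise that hides it may decay too. On a computer, this influence soon reaches the rounding unit. Then either the model becomes the retrained model bit for bit, or the certificate fails. We determine which happens for $\ell_2$-regularized continual learning with smooth, strongly convex tasks and $d$ fixed-point weights. The task stream is arbitrary up to a random rotation and a small random perturbation, the regularization weight is at least the smoothness constant, and the grid is sufficiently fine. The answer depends on the anisotropy $a$ of the task Hessians, their normalized squared Frobenius distance from multiples of the identity. A deleted task survives $\exp(\Omega(a/\ln(d/a)))$ later tasks, however many bits are used. If the condition number is bounded and the anisotropy stays of order $a$, the task is erased exactly after a time whose exponent matches up to logarithmic factors and terms. When $a$ is proportional to $d$, the weights hold $\Omega(d)$ bits of the deleted task for $e^{\Omega(d)}$ steps, and the certifying noise cannot fall below order $\sqrt d$ rounding units. We also show that occasional coarse rounding unlearns old tasks quickly and exactly.

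## 1 INTRODUCTION

Certified unlearning requires that a model be hard to distinguish from one retrained without the deleted data (Guo et al. (2020); Sekhari et al. (2021)). A standard recipe bounds the distance between the two models and adds noise in proportion (Neel et al. (2021)). Anonymous (2026) and Hu et al. (2026) bring this recipe to continual learning, where old datasets are unavailable. Their natural forgetting algorithm stores nothing and makes no correction. Each later task shrinks the influence of a deleted task $s$ by a factor $\rho<1$, so the noise at time $t$ is proportional to $\rho^{t-s}$. They also note that the internal model may still hold information about deleted tasks.

Continual learning makes this concern concrete, because training never stops. With $p$-bit weights, $\rho^{t-s}$ drops below the rounding unit after $O(p/(1-\rho))$ tasks. A deleted task therefore spends almost all of a long deployment in a regime that the real-number analysis does not describe.

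Two outcomes are plausible in this regime. Rounding is many-to-one, and fresh tasks keep moving both models across the grid, so the models might merge. Natural forgetting would then give exact unlearning for free. Alternatively, rounding might create differences as fast as contraction removes them. Ordinary round-off analysis bounds the difference from above and cannot decide between the two.

This paper decides the question under the assumptions of Section 2, which include strong convexity, fixed-point weights, and a randomly rotated and perturbed stream.

- **Survival.** A deleted task survives $\exp(\Omega(a/\ln(d/a)))$ later tasks, where $a$ is a lower bound on the Hessians' anisotropy (Theorem 4.1). The exponent does not depend on the precision or on the regularization weight. No geometrically decaying noise certifies unlearning over this period, apart from an initial stretch. Even a correction that is wrong in one last bit leaves a trace for this long with probability nearly $1/2$ or more.
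- **Erasure.** The unmodified learner eventually unlearns exactly (Theorem 5.1). For a bounded condition number and anisotropy of constant order along the stream, the two exponents agree up to logarithms. For diagonally dominant Hessians, which a random rotation typically destroys, erasure is fast (Proposition 5.2).
- **Repair.** Occasional rounding to a coarser, randomly shifted grid erases all sufficiently old tasks from the internal state. It works for every stream of strongly convex tasks and uses no secret randomness (Proposition 5.3).

The closest earlier result is due to Jagielski et al. (2023). They observe that deterministic training does not forget, and prove this for mean estimation in exact arithmetic. Appendix A discusses this and other related work.

## 2 PROBLEM FORMULATION FOR FIXED-POINT LEARNING-UNLEARNING

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change between lines.

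### 2.1 Continual learning on a grid

Weights lie on the grid $u\mathbb Z^d$. Let $Q(y)=u\lfloor y/u+1/2\rfloor$ round each coordinate to the nearest grid point. Starting from $w_0=0$, the learner solves the usual $\ell_2$-regularized problem for the empirical loss $F_t$ of task $t$ and rounds the result:

$$w_t=Q\Big(\arg\min_w\ F_t(w)+\tfrac\lambda2\|w-w_{t-1}\|^2\Big).\tag{1}$$

This learner is deterministic. We exclude coincidences between the data and the grid by smoothed analysis (Spielman & Teng (2004)).

**Assumption 2.1.** *The losses are $F_t(w)=f_t(O^\top w)-\langle\xi_t,w\rangle$. The $f_t$ are arbitrary fixed functions with $L_3$-Lipschitz Hessians and $\mu I\preceq\nabla^2f_t\preceq MI$, where $0<\mu\le M\le\lambda$. The matrix $O$ is a uniformly random orthogonal matrix shared by all tasks. The vectors $\xi_t\sim\mathcal N(0,\eta^2I)$ are independent of each other and of $O$.*

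Both $O$ and the $\xi_t$ are part of the data, and an auditor knows them. We write

$$\rho=\frac{\lambda}{\lambda+\mu},\qquad \tau=\frac1{1-\rho},\qquad m=\frac M\lambda,\qquad \kappa=\frac M\mu .$$

Here $\tau\ge2$ is the forgetting time in exact arithmetic. Note that $1/\tau\le m\le1$ and $m\tau\le2\kappa$.

**Assumption 2.2.** *For the horizon $T$, put $\Lambda=d+\ln T$. The grid satisfies $u\le\eta/(2\lambda\sqrt\Lambda)$ and $L_3u\le c_0\lambda/(\tau\Lambda)^4$, where $c_0$ is a small absolute constant.*

This asks for a logarithmic number of bits and allows any finer grid. The second condition is void for quadratic losses.

### 2.2 Unlearning model

Fix $s\le T$ and a set $S\subseteq\{1,\dots,s\}$ of deleted tasks. The *retrained* model $w'_t$ follows (1) but skips the tasks in $S$. The *deployed* model follows (1) for $t>s$ from some grid point $w_s$. We require only that $(w_s,O,\xi_1,\dots,\xi_s)$ be independent of the later $\xi_t$. Thus $w_s$ can be the output of any unlearning update, such as a Hessian-based correction.

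By *natural forgetting* we mean the case where $s\in S$ and $w_s$ is obtained by running (1) on all of the first $s$ tasks.

The system publishes $w_t+Z_t$ with secret noise $Z_t\sim\mathcal N(0,\sigma_t^2I)$.

**Definition 2.1.** *For given data, the release at time $t$ is $(\varepsilon,\delta)$-certified if $\Pr(w_t+Z_t\in E)\le e^\varepsilon\Pr(w_t'+Z_t\in E)+\delta$ for every measurable $E$, and likewise with the two models exchanged.*

### 2.3 Lifetime and anisotropy

We study the residual in rounding units,

$$x_t=(w_t-w_t')/u\in\mathbb Z^d .$$

Once it is zero it stays zero. From then on, the internal state and all later outputs are those of retraining. The *lifetime* of the deletion is the first age $t-s$ at which $x_t=0$.

**Definition 2.2.** *The anisotropy of a Hessian $H$ is $\|H-\frac{\operatorname{tr}H}{d}I\|_F^2/M^2$. We write $a$ and $\bar a$ for the infimum and supremum of the anisotropy of $\nabla^2f_t(w)$ over $t>s$ and $w$.*

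Always $0\le a\le\bar a\le d/4$. The anisotropy is of order $d$ whenever the standard deviation of the eigenvalues is a constant fraction of $M$. This can happen at condition number $1.01$.

## 3 PRELIMINARY RESULTS ON THE RESIDUAL

Before rounding, the update (1) multiplies distances by a factor in $[1/2,\rho]$. Each rounding moves a point by at most $u\sqrt d/2$. Hence

$$\tfrac12\|x_{t-1}\|-\sqrt d\ \le\ \|x_t\|\ \le\ \rho\|x_{t-1}\|+\sqrt d .\tag{2}$$

To describe small residuals, set

$$R=4\tau d,\qquad n=\lceil30\,\tau\ln(d\tau)\rceil,\qquad\theta=1/(64nd).$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, on an enlarged probability space, there are:*

- *a filtration $(\mathcal F_t)_{t\ge s}$ to which $x_t$ is adapted;*
- *$\mathcal F_s$-measurable matrices $A_t=O(I+H_t/\lambda)^{-1}O^\top$, where $H_t$ is a Hessian of $f_t$ and the sequence $(H_t)$ is independent of $O$;*
- *$\mathcal F_t$-measurable vectors $U_t$, uniform on $[0,1)^d$ and independent of $\mathcal F_{t-1}$;*
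- *a stopping time $\zeta$ with $\Pr(\zeta\le T)\le e^{-d}$.*

*They have the following property. Call coordinate $i$ marginal at step $t$ if $U_{t,i}$ or $(A_tx_{t-1}+U_t)_i$ is within $\theta$ of an integer. If $s<t\le T$, $t<\zeta$ and $\|x_{t-1}\|\le R$, then*

$$x_t=\lfloor A_tx_{t-1}+U_t\rfloor\tag{3}$$

*on the non-marginal coordinates, and the two sides differ by at most $2$ on the others. The same holds when $O$ is fixed.*

Appendix B contains the proof. We call the recursion (3), applied to all coordinates, the *ideal chain*. It applies a contraction and then rounds each coordinate independently and without bias. Its mean decays like $\rho^t$, as the real-number theory predicts, but the chain itself need not approach zero.

The following heuristic explains why. Suppose that $j$ weights are each off by one unit. Contraction repairs at most about $mj$ of them per task. The non-scalar part of $A_t$ also spreads a vector of length about $m\sqrt{aj/d}$ over the other coordinates. Rounding creates new errors in proportion to the $\ell_1$ norm of this vector, which is about $m\sqrt{aj}$. Creation therefore wins until $j$ is of order $a$.

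## 4 SURVIVAL OF DELETED TASKS

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold with $a>0$. There are absolute constants $c,C$ such that, with $k=c\,a/\ln(d/a)$, every $j\ge0$ satisfies*

$$\Pr\Big(\min_{s\le t\le T}\|x_t\|_1\le j\Big)\ \le\ 2^j\Big(\mathbb E\,2^{-\|x_s\|_1}+CTe^{-k}\Big).\tag{4}$$

*For natural forgetting, the term $\mathbb E\,2^{-\|x_s\|_1}$ can be omitted.*

The proof is in Appendix C. Taking $j=0$ and $T=\lfloor e^{k/2}\rfloor$ shows that natural forgetting has erased the task by time $T$ with probability at most $Ce^{-k/2}$. The theorem also limits approximate corrections. If an unlearning update always leaves $w_s\ne w'_s$, even in a single last bit, the difference lasts until $T$ with probability at least $1/2-CTe^{-k}$.

**Corollary 4.2.** *In the setting of Theorem 4.1, consider natural forgetting with $T\le e^{k/8}$. Each of the following holds with probability at least $1-Ce^{-k/4}$ over the data, simultaneously for all $s\le t\le T$.*

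*(a) An auditor who knows the data distinguishes the deployed release from the retrained release with error probability at most $\exp(-ku^2/(16\sigma_t^2))$. The release is not even $(1,1/2)$-certified unless $\sigma_t\ge u\sqrt k/6$.*

*(b) Form $\lfloor e^{k/8}\rfloor$ versions of task $s$ by drawing $\xi_s$ independently, and keep the other tasks fixed. The resulting models are pairwise at least $u\sqrt{k/2}$ apart.*

By (b), the weights identify which version was learned, so they retain $\Omega(k)$ bits of the deleted task. By (a), a schedule $\sigma_t\le\sigma_0\rho^{t-s}$ fails at every age above $\tau\ln(1+6\sigma_0/(u\sqrt k))$, up to the horizon. Algorithm 1 of Anonymous (2026) uses such a schedule, so its real-number guarantee does not carry over to the learner (1).

A noise floor restores the guarantee. Each rounded run stays within $u\tau\sqrt d/2$ of its exact counterpart, so it suffices to add $u\tau\sqrt d$ to the distance bound that calibrates the noise. When $a$ is of order $d$, part (a) shows that the factor $u\sqrt d$ is necessary.

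## 5 EXACT UNLEARNING BY NATURAL FORGETTING

In this section, assume $\|w_s-w'_s\|\le\Delta$ and put $t_0=s+\lceil\tau\ln(1+\Delta/u)\rceil$. By (2), $\|x_t\|\le R$ for all $t\ge t_0$.

### 5.1 A nearly matching bound on the lifetime

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold. Put $b=\min\{d,\ \bar a+\ln(d\tau)\}$ and $h=\ln(3d/b)$.*

*(a) For each $t_0+n\le t\le T$, we have $\|x_t\|^2\le C\kappa^4b$ with probability at least $0.9-2e^{-b}$.*

*(b) Let $t_1=t_0+n\lceil\exp(C\kappa^5b\sqrt h)\rceil$. If $T\ge t_1$, then with probability at least $1-4e^{-b}$ we have $w_t=w'_t$ for all $t\ge t_1$.*

*With $b$ replaced by $d$, both statements hold for every fixed $O$.*

The proof is in Appendix D.1. Suppose that $\kappa$ is bounded and $\bar a=O(a)$. Theorems 4.1 and 5.1 then show that $a$ gives, up to logarithms, both the squared size of the residual and the exponent of its lifetime. If $a$ is of order $d$, the lifetime under natural forgetting lies between $e^{cd}$ and $t_0-s+ne^{Cd}$ with high probability, provided $s\le e^{cd}$. In this last statement the constants depend on $\kappa$ and $a/d$.

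As an example, take least-squares tasks with $N\ge Cd$ standard Gaussian feature vectors each, Gaussian label noise, and a rotation-invariant joint law for the true parameters. The stream is already rotation invariant, and the label noise supplies $\xi_t$. Condition each Hessian on the typical event that its spectrum lies in $[1/2,2]$ and its anisotropy is of order $d^2/N$. The exponent of the lifetime is then $d^2/N$, up to logarithms.

### 5.2 Diagonally dominant tasks

The orientation of the grid matters, and the random rotation in Theorem 4.1 cannot simply be dropped.

**Proposition 5.2.** *Let Assumptions 2.1 and 2.2 hold, except that $O=I$. Suppose every Hessian satisfies $H_{ii}-\sum_{j\ne i}|H_{ij}|\ge\mu$ for all $i$. If $J$ is a positive integer with $t_0+Jn\le T$, then $x_{t_0+Jn}=0$ with probability at least $1-2^{-J}-e^{-d}$.*

The proof is in Appendix D.2. The proposition covers mean estimation, whose Hessian is scalar. The memory that this problem exhibits in exact arithmetic therefore disappears quickly on a grid.

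### 5.3 Forgetting with occasional coarse rounding

The long lifetime can be removed by a small change to the learner. Let $q=\lceil4\tau d^{3/2}\rceil$ and add the following step to (1).

- Whenever $t$ is a multiple of $n$, draw a public vector $V$ uniformly from $\{0,\dots,q-1\}^d$ and replace $w_t$ by $u\big(q\lfloor(w_t/u+V)/q\rfloor-V\big)$.

**Proposition 5.3.** *Fix any stream of $\mu$-strongly convex losses, any $\lambda\ge\mu$ and any $u>0$. Run the modified learner, with common shifts $V$, from every point of a set of diameter at most $\Delta$ at time $s$. With probability at least $1-2^{-J}$, all these runs coincide from time $t_0+Jn$ on. Each run stays within $C\tau d^2u$ of the exact-arithmetic run with the same starting point.*

The proof is in Appendix D.3. The set may contain the retrained models for all $S\subseteq\{1,\dots,s\}$ at once. Apart from $\Delta$, the guarantee is then independent of the number, order and choice of the requests. The price is $O(\log(d\tau))$ extra bits per weight.

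## 6 CONCLUSION

For strongly convex continual learning on a fixed-point grid, contraction determines how soon a deleted task's influence reaches the rounding level. For smoothed streams, the anisotropy of the Hessians determines how long it stays there, and this time can be exponential in the dimension.

The negative results concern deterministic training and an auditor who knows the data, as certification allows. They do not affect methods that inject enough secret noise during training. We have not treated floating-point grids or non-convex losses. The logarithmic gap between our two exponents and the dependence on $\kappa$ also remain open.

## REFERENCES

Anonymous. Machine unlearning meets continuous learning: A theoretical foundation. Manuscript under double-blind review, 2026.

H. Benarroch, J. Atif, and O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.

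S. Casacuberta, M. Shoemate, S. Vadhan, and C. Wagaman. Widespread underestimation of sensitivity in differentially private libraries and how to fix it. In *CCS*, 2022.

E. Chien, H. Wang, Z. Chen, and P. Li. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. In *NeurIPS*, 2024.

T. Claasen, W. Mecklenbräuker, and J. Peek. Effects of quantization and overflow in recursive digital filters. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1976.

R. Durrett and X.-F. Liu. The contact process on a finite set. *Annals of Probability*, 1988.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In *FOCS*, 2018.

A. Ginart, M. Guan, G. Valiant, and J. Zou. Making AI forget you: Data deletion in machine learning. In *NeurIPS*, 2019.

C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. In *ICML*, 2020.

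Y. Hu, L. Duan, and Q. Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. In *ICML*, 2026. arXiv:2606.29832.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

M. Jagielski et al. Measuring forgetting of memorized training examples. In *ICLR*, 2023. arXiv:2207.00099.

Q. Kuang and Y. Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.

L. Longa, E. Curado, and F. Oliveira. Roundoff-induced coalescence of chaotic trajectories. *Physical Review E*, 1996.

I. Mironov. On significance of the least significant bits for differential privacy. In *CCS*, 2012.

S. Neel, A. Roth, and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. In *ALT*, 2021.

A. Politi, R. Livi, G.-L. Oppo, and R. Kapral. Unpredictable behaviour in stable systems. *Europhysics Letters*, 1993.

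M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 2008.

L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Communication Technology*, 1964.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. In *NeurIPS*, 2021.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A RELATED WORKS

The learner (1) without rounding, and its use for unlearning, are taken from Anonymous (2026) and Hu et al. (2026). Contraction also underlies the guarantees of Feldman et al. (2018), Neel et al. (2021) and Chien et al. (2024). Long sequences of requests are studied by Kuang & Xia (2026) and Benarroch et al. (2026). To our knowledge, no earlier analysis determines how long a deletion survives under rounding.

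Finite precision is known to break differential privacy through the noise sampler (Mironov (2012)) and through underestimated sensitivity (Casacuberta et al. (2022)). Corollary 4.2(a) is a failure of the second kind. Our contribution is to show that it is typical, that it sustains itself under contraction, and how long it lasts.

Rounding sustains limit cycles in stable digital filters (Claasen et al. (1976)) and can merge trajectories driven by common noise (Longa et al. (1996)). Exponentially long transients in linearly stable, discontinuous systems were observed numerically by Politi et al. (1993).

Our proofs borrow several ideas. Proposition 3.1 is a dithering argument in the tradition of Schuchman (1964). The balance of creation and repair resembles the contact process (Durrett & Liu (1988)). Lemma C.1 uses the principle that random vectors are far from the integer lattice, as in Rudelson & Vershynin (2008). Randomly shifted grids, used in Proposition 5.3, are a standard route to exact agreement (Ginart et al. (2019); Impagliazzo et al. (2022)).

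## B MISSING DETAILS FROM SECTION 3

*Proof of Proposition 3.1.* By Assumption 2.2 we can write $\xi_t=O\xi_t^\circ+2\lambda u\sqrt\Lambda\,g_t$. Here the $g_t$ are standard Gaussian, the $\xi_t^\circ$ are isotropic Gaussian, and all are independent of each other and of $O$. Condition on the $\xi^\circ_t$ and absorb them into the $f_t$. This leaves the Hessians unchanged.

Let $G_t$ be the inverse of the map $w\mapsto w+O\nabla f_t(O^\top w)/\lambda$. The update (1) becomes

$$w_t=Q\big(G_t(w_{t-1}+2u\sqrt\Lambda\,g_t)\big).$$

The derivative of $G_t$ is symmetric, has spectrum in $[1/2,\rho]$, and is $(L_3/\lambda)$-Lipschitz.

Define a reference run by $\bar w_0=0$, with $\bar w_t=G_t(\bar w_{t-1})$ on retained tasks and $\bar w_t=\bar w_{t-1}$ on deleted ones. The sequence $O^\top\bar w_t$ does not depend on $O$. Hence $A_t=DG_t(\bar w_{t-1})$ has the stated form, with $H_t=\nabla^2f_t(O^\top\bar w_t)$.

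For $t>s$ put

$$Y_t=\frac{\bar w_t+A_t(w'_{t-1}-\bar w_{t-1})}{u}+2\sqrt\Lambda\,A_tg_t+\tfrac12\mathbf 1 .$$

Given the past, $Y_t$ is Gaussian with covariance at least $\Lambda I$. The Fourier series of the periodized Gaussian shows that $Y_t\bmod1$ is within total variation distance $d\sum_{j\ge1}e^{-2\pi^2\Lambda j^2}\le e^{-2\Lambda}$ of uniform. At each step, couple it maximally with a uniform vector $U_t$ independent of the past. Let $\mathcal F_t$ be generated by $O$, all $\xi_r^\circ$, $w_s$, and the $g_r$ and $U_r$ with $r\le t$.

Let $\zeta$ be the first time that the coupling fails or $\|g_t\|>3\sqrt\Lambda$. Gaussian concentration bounds the probability of the latter event by $e^{-2\Lambda}$ per step. So $\Pr(\zeta\le T)\le2Te^{-2\Lambda}\le e^{-d}$.

Before $\zeta$, the perturbation and the rounding together move the retrained run by at most $7\Lambda u$ per step. Contraction gives $\|w'_t-\bar w_t\|\le7\tau\Lambda u$. If also $\|x_{t-1}\|\le R$, the arguments of $G_t$ in both runs are within $14\tau\Lambda u$ of $\bar w_{t-1}$. By Taylor's theorem,

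$$w'_t/u=\lfloor Y_t+r'\rfloor,\qquad w_t/u=\lfloor Y_t+A_tx_{t-1}+r\rfloor,$$

where $\|r\|,\|r'\|\le98L_3\tau^2\Lambda^2u/\lambda\le\theta$ for $c_0$ small enough. Subtracting gives

$$x_t=\lfloor U_t+A_tx_{t-1}+r\rfloor-\lfloor U_t+r'\rfloor .$$

On a non-marginal coordinate, $r$ and $r'$ change neither floor. On any coordinate, they change each floor by at most one. □

## C MISSING DETAILS FROM SECTION 4

We use three facts here and in Appendix D. First, integer vectors satisfy $|\operatorname{supp}z|\le\|z\|_1\le\|z\|^2$. Second, for $0<p\le1/3$,

$$\sum_{z\in\mathbb Z^d}p^{\|z\|_1}=\Big(\frac{1+p}{1-p}\Big)^d\le e^{3pd}.\tag{5}$$

Third, if $\omega$ is uniform on the unit sphere of $\mathbb R^d$ and $\phi$ is $1$-Lipschitz, then (Vershynin (2018), Theorem 5.1.4)

$$\Pr(|\phi(\omega)-\mathbb E\phi(\omega)|\ge r)\le2e^{-cdr^2}.\tag{6}$$

Let $B$ be $A_t$ or $A_t^{-1}$, and let $\tilde B=B-\frac{\operatorname{tr}B}dI$. The eigenvalues of $B$ lie in $[1/2,2]$. They are obtained from those of $H_t$ by a map whose slope has modulus between $1/(4\lambda)$ and $1/\lambda$. Since $\|\tilde B\|_F^2$ is $1/(2d)$ times the sum of squared differences over ordered pairs of eigenvalues,

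$$\|\tilde B\|\le m,\qquad m^2a/16\le\|\tilde B\|_F^2\le m^2\bar a.\tag{7}$$

Also $\|I-A_t\|\le m$. All probabilities over $O$ below are conditional on $(H_t)$.

### C.1 Sparse vectors are spread out

**Lemma C.1.** *There are absolute constants $c_1\le1$ and $c_2\le c_1^4/16$ with the following property. Put $K=c_2a/\ln(d/a)$. With probability at least $1-CTe^{-ca}$ over $O$, the following holds for all $s<t\le T$, all $B\in\{A_t,A_t^{-1}\}$ and all nonzero $z\in\mathbb Z^d$ with $\|z\|_1\le K$. If $Bz=\alpha z+y$ with $y\perp z$, then*

$$\|y\|\ge c_1m\sqrt{a/d}\,\|z\|,\tag{8}$$

$$\sum_{i\notin\operatorname{supp}z}\operatorname{dist}(y_i,\mathbb Z)\ge c_1\min\{d,\sqrt d\,\|y\|\}.\tag{9}$$

*Proof.* We may assume that $a$ exceeds a large constant, since otherwise the probability bound is vacuous. In particular $d\ge12$. Fix $t$, $B$ and $z$.

With $\omega=z/\|z\|$ we have

$$\|y\|^2=\|z\|^2\big(\|\tilde B\omega\|^2-\langle\omega,\tilde B\omega\rangle^2\big).$$

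By rotation invariance, we may regard $\tilde B$ as fixed and $\omega$ as uniform in this expression. Put $\beta=\|\tilde B\|_F/\sqrt d\ge\frac m4\sqrt{a/d}$.

The function $\|\tilde B\omega\|$ is $m$-Lipschitz and has mean square $\beta^2$. By (6) its variance is at most $Cm^2/d$, so its mean is at least $3\beta/4$. The function $\langle\omega,\tilde B\omega\rangle$ is $2m$-Lipschitz and has mean zero. By (6), except with probability $4e^{-ca}$, the first function is at least $\beta/2$ and the second has modulus at most $\beta/4$. This gives (8).

The law of $B$ is invariant under conjugation by orthogonal maps that fix $z$. So, given $\|y\|$, the direction $y/\|y\|$ is uniform on the unit sphere of $z^\perp$. Choose $l=\lfloor d/4\rfloor$ coordinates outside $\operatorname{supp}z$. The joint density of these coordinates of the direction, at a point $v$, is

$$\frac{\Gamma(\frac{d-1}2)}{\pi^{l/2}\,\Gamma(\frac{d-1-l}2)}(1-\|v\|^2)_+^{(d-l-3)/2}\le\Big(\frac d{2\pi}\Big)^{l/2}e^{-d\|v\|^2/4}.$$

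The right side is $2^{l/2}$ times the density of $\mathcal N(0,\frac2dI_l)$.

If $X\sim\mathcal N(0,\gamma^2)$, the density of $X\bmod1$ is at most $1+1/(\gamma\sqrt{2\pi})$. Hence

$$\Pr\big(\operatorname{dist}(X,\mathbb Z)\le\min\{1,\gamma\}/200\big)\le0.014.$$

Take $\gamma=\|y\|\sqrt{2/d}$. The probability that at least half of the chosen coordinates of $y$ are this close to $\mathbb Z$ is at most $2^{l/2}2^l(0.014)^{l/2}\le e^{-l}$. Otherwise (9) holds.

Thus one triple $(t,B,z)$ fails with probability at most $Ce^{-c'a}$, for an absolute $c'\le1$. Apply (5) with $p=c'a/(12d)$. The number of admissible $z$ is at most $p^{-K}e^{c'a/4}\le e^{c'a/2}$ when $c_2$ is small enough. A union bound finishes the proof. □

### C.2 One step of the ideal chain

**Lemma C.2.** *Let $A=A_t$ satisfy the conclusions of Lemma C.1, and put $k_0=c_1^2K/16$. Let $x\in\mathbb Z^d$ be nonzero, let $U$ be uniform on $[0,1)^d$, and put $x^\circ=\lfloor Ax+U\rfloor$. Then*

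$$\mathbb E\,2^{-\|x^\circ\|_1}\le\max\{e^{-m}2^{-\|x\|_1},\ e^{-k_0/2}\}.$$

*Proof.* For real $r$, the variable $N=|\lfloor r+U_1\rfloor|$ is the integer part of $|r|$ plus a Bernoulli variable whose mean is the fractional part of $|r|$. Therefore

$$\mathbb E\,2^N\le e^{|r|},\qquad\mathbb E\,2^{-N}\le e^{-|r|/2}.\tag{10}$$

Put $v=Ax$. If $\|v\|_1\ge k_0$, then (10) and independence of the coordinates give the bound $e^{-k_0/2}$. Assume from now on that $\|v\|_1<k_0$.

*Step 1: $\|x\|_1\le K$.* Let $z$ be an integer vector nearest to $v$. Then $\|z\|_1\le2k_0\le K$ and $\|v-z\|^2\le k_0/2$. So $x=A^{-1}z+r$ with $\|r\|\le\sqrt{2k_0}$. If $z=0$, then $\|x\|_1\le\|x\|^2\le2k_0\le K$.

Otherwise write $A^{-1}z=\alpha z+y$ with $y\perp z$ and $0<\alpha\le2$. Since $x$ is an integer vector,

$$\sum_{i\notin\operatorname{supp}z}\operatorname{dist}(y_i,\mathbb Z)\le\|r\|_1\le\sqrt{2k_0d}<c_1d .$$

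By (9), $\|y\|\le\sqrt{2k_0}/c_1$. Hence $\|x-\alpha z\|\le2\sqrt{2k_0}/c_1$.

Outside $\operatorname{supp}z$, the $\ell_1$ norm of $x$ is at most its squared Euclidean norm there, which is at most $8k_0/c_1^2$. On $\operatorname{supp}z$, Cauchy–Schwarz bounds it by $4k_0+4k_0/c_1$. The total is at most $16k_0/c_1^2=K$.

*Step 2: creation outweighs repair.* Apply Lemma C.1 to $A$ and $x$. Since $\|v\|_1<c_1d$, the minimum in (9) is its second term. Together with (8), this gives

$$\sum_{i\notin\operatorname{supp}x}|v_i|\ge c_1^2m\sqrt a\,\|x\|\ge4m\sqrt K\,\|x\|.$$

On the support,

$$\sum_{i\in\operatorname{supp}x}|v_i-x_i|\le\sqrt K\,\|(I-A)x\|\le m\sqrt K\,\|x\|.$$

Use $|x_i^\circ|\ge|x_i|-|x_i^\circ-x_i|$ and the first bound in (10) on the support, and the second bound in (10) off it. We obtain

$$\mathbb E\,2^{-\|x^\circ\|_1}\le2^{-\|x\|_1}\exp\big(m\sqrt K\|x\|-2m\sqrt K\|x\|\big).$$

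The claim follows because $K\ge\|x\|_1\ge1$ and $\|x\|\ge1$. □

### C.3 Proof of Theorem 4.1

Work on the event of Lemma C.1, which belongs to $\mathcal F_s$. Put $\phi_t=2^{-\|x_t\|_1}\mathbf 1\{t<\zeta\}$. We claim that

$$\mathbb E[\phi_t\mid\mathcal F_{t-1}]\le\phi_{t-1}+3e^{-k_0/2}.\tag{11}$$

This is immediate if $x_{t-1}=0$ or $\zeta\le t-1$. If $\|x_{t-1}\|>R$, then (2) gives $\|x_t\|_1\ge3d$, and (11) follows.

In the remaining case, let $x^\circ$ be the right side of (3). Let $I_i$ indicate that coordinate $i$ is marginal, an event of conditional probability at most $4\theta$. Proposition 3.1 gives

$$\phi_t\le\prod_i2^{-|x_i^\circ|}4^{I_i},$$

and the factors are conditionally independent. The possible values of $2^{-|x_i^\circ|}$ differ by a factor of at most two. So the term $4^{I_i}$ raises the mean of factor $i$ by a factor of at most $1+24\theta$. Since $24\theta d\le1/\tau\le m\le1$, Lemma C.2 gives (11).

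Thus $\phi_t+3(T-t)e^{-k_0/2}$ is a nonnegative supermartingale on $s\le t\le T$. The maximal inequality, together with the two failure probabilities, yields

$$\Pr\Big(\min_{s\le t\le T}\|x_t\|_1\le j\Big)\le2^j\big(\mathbb E\,2^{-\|x_s\|_1}+3Te^{-k_0/2}\big)+CTe^{-ca}+e^{-d}.$$

This implies (4).

For natural forgetting, condition on $O$ and $\xi_1,\dots,\xi_{s-1}$. This fixes $w'_s$ and $w_{s-1}$. Since $\det(I+H/\lambda)\le2^d$ for every Hessian $H$, the minimizer in (1) at time $s$ has density at most $(2\lambda/(\eta\sqrt{2\pi}))^d$. By Assumption 2.2, each value of $w_s$ has probability at most $(2\pi d)^{-d/2}$. As $\sum_{z\in\mathbb Z^d}2^{-\|z\|_1}=3^d$,

$$\mathbb E\,2^{-\|x_s\|_1}\le(3/\sqrt{2\pi d})^d\le Ce^{-d},$$

which is absorbed into the second term of (4). □

### C.4 Proof of Corollary 4.2

(a) Take $j=k/2$ in (4). Outside an event of probability $Ce^{-k/4}$, we have $\|w_t-w'_t\|^2\ge u^2\|x_t\|_1\ge ku^2/2$ for all $s\le t\le T$. The auditor computes both models and reports the one nearer to the release. Under either hypothesis, the error probability is at most $p=\exp(-ku^2/(16\sigma_t^2))$. A $(1,1/2)$-certificate forces $1-p\le ep+1/2$, and this implies $\sigma_t\ge u\sqrt k/6$.

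(b) For each pair of versions, let one play the role of $w'$, with $S=\emptyset$, and the other the role of $w$. The last paragraph of Appendix C.3 applies after conditioning also on the perturbation of the first version. A union bound over pairs gives failure probability at most $Ce^{k/4}2^{k/2}e^{k/8}e^{-k}\le Ce^{-k/4}$. □

## D MISSING DETAILS FROM SECTION 5

### D.1 Proof of Theorem 5.1

Write $A_t=\alpha_tI+\tilde A_t$, where $\tilde A_t$ has trace zero and $1-m\le\alpha_t\le\rho$. A *window* is a block of $2n$ consecutive steps after $t_0$.

*Step 1: most windows are good.* Call a window good if, for all its steps $t$ and all $z\in\mathbb Z^d$,

$$\sqrt d\,\|\tilde A_tz\|\le Cm\big(\sqrt b+\sqrt{h\|z\|_1}\big)\|z\|.\tag{12}$$

If $b=d$, this holds for every $O$ by (7). Otherwise $b=\bar a+\ln(d\tau)$. By (6) and (7), for any prescribed $C'$ we can choose $C$ so that a fixed pair $(t,z)$ violates (12) with probability at most $2e^{-h\|z\|_1-C'b}$. By (5), $\sum_ze^{-h\|z\|_1}\le e^b$. So a window is bad with probability at most $4ne^{b-C'b}\le e^{-b}$, for $C'$ large enough.

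In Steps 2 and 3, fix a good window and number its steps $1,\dots,2n$. Let $z_j$ be the ideal chain, started from any $z_0$ with $\|z_0\|\le R$. As in (2), $\|z_j\|\le R$ throughout.

*Step 2: the first half makes the residual small.* Taking $z$ to be a coordinate vector in (12), and using $h\le3b$, shows that every row of $\tilde A_j$ has norm at most $r=Cm\sqrt{b/d}$. Put

$$\omega_j=\|\mathbb E\,z_jz_j^\top\|,\qquad\nu_j=\max_i\mathbb E|z_{j,i}|.$$

Then $\mathbb E|(\tilde A_jz_{j-1})_i|\le r\sqrt{\omega_{j-1}}$ for every $i$.

The rounding in (3) preserves the mean absolute value of each coordinate. Its errors are conditionally independent and centered. The conditional variance of error $i$ is at most the distance from $(A_jz_{j-1})_i$ to $\mathbb Z$, hence at most $|((A_j-I)z_{j-1})_i|$. Therefore

$$\nu_j\le\rho\nu_{j-1}+r\sqrt{\omega_{j-1}},\qquad\omega_j\le\rho^2\omega_{j-1}+m\nu_{j-1}+r\sqrt{\omega_{j-1}}.$$

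Let $\psi_j=\omega_j+2m\tau\nu_j$. We have $\rho^2\le1-\frac3{2\tau}$, $1+2m\tau\le5\kappa$, and $5\kappa r\sqrt\omega\le\omega/\tau+7\kappa^2r^2\tau$. These give

$$\psi_j\le\big(1-\tfrac1{2\tau}\big)\psi_{j-1}+7\kappa^2r^2\tau .$$

Since $\psi_0\le2R^2$, the choice of $n$ yields

$$\mathbb E\|z_n\|^2\le d\psi_n\le1+14d\kappa^2r^2\tau^2\le C\kappa^4b.\tag{13}$$

This proves (a). Indeed, start the ideal chain at $x_{t-n}$. It meets a marginal coordinate within $n$ steps with probability at most $4\theta dn=1/16$. If it does not, and $\zeta>T$, it ends at $x_t$. Apply Markov's inequality to (13) at level $1/40$, and add the probabilities of a bad window and of $\zeta\le T$.

*Step 3: the second half reaches zero with probability at least $\exp(-C\kappa^5b\sqrt h)$.* Let $\mathbb P$ be the law of the window's vectors $U_j$. We define another law $\mathbb P^*$, which agrees with $\mathbb P$ in the first half and biases the rounding in the second half.

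Let $v$ be a coordinate of $A_jz_{j-1}$, and write $|v|=l+f$ with $l$ an integer and $0\le f<1$. Under $\mathbb P$, it is rounded away from zero with probability $f$. Under $\mathbb P^*$, independently across coordinates, it is rounded away from zero with probability

$$f^*=f-\frac{f(1-f)}{2l+1}.$$

Given the outcome, the coordinate of $U_j$ remains uniform on the interval that produces it. This rounding has three properties.

- The rounded value has mean square $l^2+(2l+1)f^*=v^2$.
- Each coordinate of $U_j$ has conditional density at most $2$.
- The relative entropy per coordinate is zero if $f=0$. Otherwise it is at most the $\chi^2$ divergence, which is $(f-f^*)^2/(f(1-f))\le f(1-f)\le\operatorname{dist}(v,\mathbb Z)$.

The first property gives

$$\mathbb E^*\|z_{n+i}\|^2\le\rho^{2i}\,\mathbb E\|z_n\|^2.\tag{14}$$

By (12), every integer vector $z$ satisfies

$$\|(A_j-I)z\|_1\le m\|z\|_1+\sqrt d\,\|\tilde A_jz\|\le Cm\big(\sqrt b\,\|z\|+\sqrt h\,\|z\|^2\big).$$

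The chain rule for relative entropy, the third property, (13) and (14) now give

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\sum_{j=n+1}^{2n}\mathbb E^*\|(A_j-I)z_{j-1}\|_1\le Cm\tau\big(\kappa^2b+\kappa^4b\sqrt h\big)\le C\kappa^5b\sqrt h .$$

Let $E$ be the event that $z_{2n}=0$ and the ideal chain meets no marginal coordinate in the window. By (14), $\mathbb P^*(z_{2n}\ne0)\le\rho^{2n}R^2\le1/4$. By the second property, a marginal coordinate occurs with $\mathbb P^*$-probability at most $2nd\cdot8\theta=1/4$. So $\mathbb P^*(E)\ge1/2$.

The data-processing inequality gives $\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(E)\ln(1/\mathbb P(E))-\ln2$. Hence

$$\mathbb P(E)\ge p:=\exp(-C\kappa^5b\sqrt h).$$

*Step 4: repetition.* Take $J=\lceil2b/p\rceil$ consecutive windows. By Markov's inequality, at least half are good, except with probability $2e^{-b}$. Which windows are good is determined by $\mathcal F_s$.

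In each window, start an ideal chain from the current residual. In a good window, $E$ has conditional probability at least $p$ given the past. If at least $J/2$ windows are good, the probability that $E$ fails in all of them is at most $(1-p)^{J/2}\le e^{-b}$.

If $E$ occurs and $\zeta>T$, the residual follows the ideal chain through that window and reaches zero. The total failure probability is at most $3e^{-b}+e^{-d}\le4e^{-b}$. Enlarging $C$ so that $t_0+2nJ\le t_1$ proves (b). □

### D.2 Proof of Proposition 5.2

The triangle inequality gives $\|(I+H_t/\lambda)y\|_1\ge(1+\mu/\lambda)\|y\|_1$ for all $y$. Hence $\|A_tz\|_1\le\rho\|z\|_1$.

The rounding in (3) preserves the mean $\ell_1$ norm. So an ideal chain started at norm at most $R$ is nonzero after $n$ steps with probability at most $\rho^n\sqrt d\,R\le1/4$. It meets a marginal coordinate with probability at most $1/16$. Each block of $n$ steps therefore succeeds with conditional probability at least $1/2$. Repeat over $J$ blocks as in Step 4 above, and add $\Pr(\zeta\le T)$. □

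### D.3 Proof of Proposition 5.3

Measure distances in units of $u$. The unrounded update is a $\rho$-contraction for every $\mu$-strongly convex loss. An ordinary rounding adds at most $\sqrt d$ to the diameter of the set of runs, and a coarse rounding adds at most $q\sqrt d$. Just before any coarse rounding at a time $t\ge t_0$, the diameter is therefore at most

$$\rho^{t-s}\Delta/u+\tau\sqrt d+q\sqrt d\,\frac{\rho^n}{1-\rho^n}\le2\tau\sqrt d .$$

In each coordinate, the runs thus lie in an integer interval of length at most $2\tau\sqrt d$. The fresh shift splits this interval between coarse cells with probability at most $2\tau\sqrt d/q\le1/(2d)$. With conditional probability at least $1/2$, no coordinate is split and all runs merge. There are $J$ such attempts in $(t_0,t_0+Jn]$, which proves the first claim.

The same geometric sums bound the distance to the exact-arithmetic run by

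$$u\Big(\frac{\tau\sqrt d}2+\frac{q\sqrt d}{1-\rho^n}\Big)\le C\tau d^2u .\qquad\square$$
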